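# Signature Recovery in Product Space Forms

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed-curvature learning represents data in products of Euclidean, spherical and hyperbolic spaces. The signature of the product, that is, the number, types and dimensions of its factors, is usually chosen by heuristic search. We prove that a small sample determines it. For almost every choice of curvatures and of $2d+1$ points in a $d$-dimensional product, the realization of the pairwise distances with the fewest degrees of freedom is unique, and it has the true signature, curvatures and points. More precisely, recovery succeeds when the distances outnumber the degrees of freedom and fails when they are fewer. In particular, $2d-1$ points do not suffice for products of curved surfaces. We also characterize the sets of observed pairs that determine almost every configuration in a given product, extend signature recovery to arbitrary curvatures, and prove stability under small noise. The proofs rest on the transcendence of geodesic distances.

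## 1 Introduction

Products of constant-curvature spaces can represent hierarchical, cyclic and flat structure together (Gu et al., 2019; Skopek et al., 2020). Tabaghi et al. (2021) developed linear classifiers for these *product space forms* and observed that their accuracy depends strongly on the signature. They singled out the choice of signature as a poorly understood problem, and addressed it with a greedy search over products of two-dimensional factors. Other approaches use sampled curvature statistics (Gu et al., 2019) or Bayesian optimization (Sáez de Ocáriz Borde et al., 2023).

A more basic question precedes all of these methods: *does a finite dataset have a signature at all?* An observed squared distance is a sum of unobserved contributions from the factors. Different products, or different configurations in one product, might give the same sums. In that case neither the learned factors nor a classifier's weights on them would describe the data. For a single space form, the rank and inertia of a Gram matrix decide realizability. For products, we know of no earlier theorem that recovers the factors from finitely many distances.

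We answer the question for data that lie in a product space form. Suppose the product has dimension $d$, a Euclidean factor of dimension $d_0$, and curved factors of dimensions $d_1,\dots,d_K$. Up to isometry, the curvatures and $N>\max_k d_k$ points have
$$P=Nd-\sum_{k=0}^K\binom{d_k+1}{2}+K$$
degrees of freedom. We show that *one distance more than this count is enough*. If $\binom N2>P$, then almost surely no other realization with at most $P$ degrees of freedom, of any signature, has the same distances. The inequality holds for all signatures once $N\ge 2d+1$. The proof uses the fact that spherical and hyperbolic distances are logarithms of algebraic functions. A lemma of Ax (1971) turns an equality between two sums of their squares into rational linear relations among the logarithms, and rigidity theory shows that these relations can only relabel the factors.

Sections 2 and 3 prepare the tools in Euclidean space and in curved space forms. Section 4 treats products, and its Theorem 3 is the main result. The longer proofs are in the appendices.

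## 2 Distance Data in Euclidean Space

Let $G=([N],E)$ be a simple graph whose edges are the observed pairs, and let $1_e$ be the coordinate vector of $e\in E$. For $x\in(\mathbb R^n)^N$, put $q_{uv}=\|x_u-x_v\|^2$. For $A\subseteq E$, let $r_n(A)$ be the largest rank of the Jacobian of $(q_e)_{e\in A}$. This is the rank function of the *$n$-dimensional rigidity matroid*, and $r_0=0$. For the complete graph we write
$$r_n(N)=\begin{cases}Nn-\binom{n+1}2,& n\le N-1,\\ \binom N2,& n\ge N-1.\end{cases}$$
A *stress* of $x$ is a vector in $\mathbb R^E$ orthogonal to the column space of the Jacobian at $x$.

**Definition 1.** The graph $G$ is *$n$-rigid* if $r_n(E)=r_n(N)$. It is *globally $n$-rigid* if its edge lengths determine almost every $x\in(\mathbb R^n)^N$ up to isometry. An analytic map into $\mathbb R^E$ is *redundant* if deleting any one coordinate preserves its largest rank. Equivalently, the generic column space of its Jacobian contains no $1_e$.

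**Fact 1** (Hendrickson, 1992; Garamvölgyi et al., 2022). *If $n\ge1$, $N\ge n+2$ and $G$ is globally $n$-rigid, then $G$ is $(n+1)$-connected and its $n$-dimensional rigidity matroid is connected.*

**Lemma 1.**

(a) *If $r_n(E)<|E|$, then $r_{n+1}(E)>r_n(E)$.*

(b) *Suppose $q$ is redundant. Let $W$ be the set of stresses with no zero entry, taken over all configurations of largest rank. Then $W\neq\emptyset$, and for $e\ne f$ the ratio $\omega_e/\omega_f$ takes infinitely many values on $W$.*

(c) *If $\sum_{k=0}^K r_{d_k}(N)<\binom N2$, then the complete graph with any one edge deleted contains edge-disjoint spanning subgraphs $G_0,\dots,G_K$ such that $G_k$ is $d_k$-rigid.*

*Proof.* (a) Take a configuration of largest rank and an edge $uv$ with $1_{uv}$ outside the column space. Add a coordinate that equals $1$ at $u$ and $0$ elsewhere. The derivative of $q$ with respect to the new coordinate of $v$ is $-2\cdot 1_{uv}$.

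(b) For $n=0$, every vector is a stress. Otherwise, redundancy gives a generic $x$ a stress $\omega$ with no zero entry. For a small linear form $\ell$, put $h_u=1+\ell(x_u)$. Then $(h_uh_v\omega_{uv})$ is a stress of $(x_u/h_u)$, because
$$\sum_v\omega_{uv}(h_ux_v-h_vx_u)=h_u\sum_v\omega_{uv}(x_v-x_u)-x_u\sum_v\omega_{uv}\,\ell(x_v-x_u)=0.$$
For $e=uv$ and $f=u'v'$, the ratio is multiplied by $h_uh_v/(h_{u'}h_{v'})$. This is nonconstant in $\ell$, since $x_u+x_v\ne x_{u'}+x_{v'}$.

(c) Let $E$ be the set of all pairs and $P_0=\sum_k r_{d_k}(N)$. Averaging a basis over vertex permutations gives $r_n(A)\ge r_n(N)|A|/|E|$. Hence, for $A\subseteq E-e$,
$$|(E-e)\setminus A|+\sum_k r_{d_k}(A)\ \ge\ P_0-1+\Big(1-\frac{P_0}{|E|}\Big)|E\setminus A|\ >\ P_0-1.$$
By the matroid union theorem (Oxley, 2011), the minimum of the left side is the largest size of a union of independent subsets of $E-e$, one from each matroid. This size is therefore $P_0$, so the sets are disjoint bases. ∎

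## 3 Distance Data in Space Forms

### 3.1 Spherical and Hyperbolic Spaces

Let $n\ge2$. We use the unit sphere $\mathbb S^n$ and the hyperboloid $\mathbb H^n=\{x:[x,x]=-1,\ x_1>0\}$, where $[\cdot,\cdot]$ is the Lorentzian product. For points $x,y$ at distance $\theta$, put
$$(g,\lambda)=(\langle x,y\rangle,\ \mathrm i\theta)\ \text{ in }\mathbb S^n,\qquad (g,\lambda)=(-[x,y],\ \theta)\ \text{ in }\mathbb H^n,$$
and let $s=\sinh\lambda$. In both geometries,
$$\cosh\lambda=g,\qquad s^2=g^2-1,\qquad e^\lambda=g+s,\qquad d\lambda=dg/s. \tag{1}$$
A configuration is *regular* if no two of its points are equal or antipodal. Since $n\ge2$, the regular configurations form a connected dense open set, on which all distances are analytic.

**Fact 2** (Izmestiev, 2009; Connelly and Whiteley, 2010; Gortler and Thurston, 2014). *In $\mathbb S^n$ and in $\mathbb H^n$, the largest rank of the Jacobian of $(\theta_e)_{e\in A}$ is $r_n(A)$. The edge lengths of $G$ determine almost every configuration up to isometry if and only if $G$ is globally $n$-rigid.*

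### 3.2 Independence of Geodesic Distances

Let $Z$ be a connected open subset of a Euclidean space. Let $F$ be the fraction field of the ring of complex-valued real-analytic functions on $Z$, and let $\partial_j$ denote the partial derivatives. Write $\delta:F\to\Omega_{F/\mathbb C}$ for the universal derivation into the Kähler differentials. For an analytic function $\lambda$, put
$$\eta(\lambda)=\delta\lambda-e^{-\lambda}\delta(e^\lambda).$$
The map $\eta$ is $\mathbb Q$-linear and vanishes on constants. Each $\eta(\lambda)$ annihilates every $\partial_j$, but need not annihilate other derivations of $F$. The next lemma is the central step in the theorem of Ax (1971), and we recall its proof.

**Lemma 2** (Ax). *If analytic functions $\lambda_1,\dots,\lambda_m$ are $\mathbb Q$-linearly independent modulo constants, then $\eta(\lambda_1),\dots,\eta(\lambda_m)$ are $F$-linearly independent.*

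*Proof.* The Lie derivative $f\,\delta h\mapsto(\partial_jf)\,\delta h+f\,\delta(\partial_jh)$ kills each $\eta(\lambda_i)$. Therefore a shortest linear relation, scaled to have one coefficient equal to $1$, has constant coefficients $c_i$. With $z_i=e^{\lambda_i}$ and $v=\sum c_i\lambda_i$, it reads $\sum c_i\,\delta z_i/z_i=\delta v$.

Take residues on a smooth projective model of $\mathbb C(z_1,\dots,z_m,v)$. This gives $\sum c_i\operatorname{ord}_Y z_i=0$ for every prime divisor $Y$. Apply a $\mathbb Q$-linear map $\mathbb C\to\mathbb Q$ that fixes $1$, and clear denominators. We obtain integers $n_i$, not all zero, such that $\prod z_i^{n_i}$ has no zeros or poles. Then $\sum n_i\lambda_i$ is constant, a contradiction. ∎

Now let $X_k\in\{\mathbb S^{d_k},\mathbb H^{d_k}\}$ with $d_k\ge 2$, for $k\in[K]$. Consider an analytic submersion
$$p=(\tau,x_1,\dots,x_K):Z\to\mathbb R^m\times X_1^N\times\dots\times X_K^N$$
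in which every $x_k$ is regular. The extra parameters $\tau$ will hold Euclidean coordinates and weights. Each index $i=(k,e)\in[K]\times E$ gives elements $g_i,s_i,\lambda_i$ of $F$. Let $F_0\subseteq F$ be the field generated over $\mathbb C$ by the coordinates of $p$, and let $L$ be its algebraic closure within $F$.

**Lemma 3.**

(a) *The products $\prod_{i\in J}s_i$, for $J\subseteq[K]\times E$, are linearly independent over $F_0$.*

(b) *The $\lambda_i$ are algebraically independent over $L$.*

*Proof.* (a) Since $p$ is a submersion, $F_0$ is the function field of a product of complex quadrics and an affine space. Let $i=(k,uv)$. As a condition on $x_{k,v}$, the equation $g_i=1$ defines the tangent hyperplane at $x_{k,u}$. This hyperplane cuts the quadric in a quadratic cone of rank $d_k\ge2$, which is reduced. So $g_i^2-1$ vanishes to order one along a prime divisor that constrains only $x_{k,u}$ and $x_{k,v}$.

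Every other $g_j$ involves an unconstrained point, and is therefore nonconstant on this divisor. Hence no nonempty product of distinct elements $g_j^2-1$ is a square in $F_0$. Kummer theory gives (a).

(b) Suppose $\sum n_i\lambda_i$ is constant, with rational $n_i$. Then $\sum n_i\,dg_i/s_i=0$. Evaluating on rational vector fields and using (a) gives $n_i=0$. Thus Lemma 2 applies to the $\lambda_i$.

An algebraic dependence over $L$ would put a nontrivial combination $\sum f_i\,\delta\lambda_i$ in $F\,\delta L$. Since $e^{\lambda_i}\in L$, the form $\sum f_i\,\eta(\lambda_i)$ would also lie in $F\,\delta L$. It annihilates every $\partial_j$. Because $p$ is a submersion, the only element of $F\,\delta L$ with this property is zero. This contradicts Lemma 2. ∎

Let $U_k\subseteq F^E$ be the column space of the Jacobian of $g_k=(g_{k,e})_e$ with respect to $x_k\in X_k^N$. It has a basis with entries in $F_0$. Put
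$$T_k=\operatorname{diag}(s_k)^{-1}U_k,\qquad T=T_1\oplus\dots\oplus T_K\subseteq F^{[K]\times E}.$$
By (1), $T$ is the span of the vectors $\partial_j\lambda$. It has a basis with entries in $L$.

**Lemma 4.** *Suppose no $T_k$ contains a coordinate vector.*

(a) *$T$ contains no nonzero vector with entries in $F_0$.*

(b) *If a matrix $C$ with entries in $F_0$ satisfies $CT\subseteq T$, then $C$ is diagonal. If the $d_k$-dimensional rigidity matroid of $G$ is connected, then $C$ is scalar on the $k$-th block.*

*Proof.* Let $U=\bigoplus U_k$. For each $i$, the hypothesis provides $w\in U^\perp$ with entries in $F_0$ and $w_i\neq0$.

(a) If $c\in T$ has entries in $F_0$, then $\sum_j w_js_jc_j=0$. Lemma 3(a) gives $c_i=0$.

(b) Let $u\in U$ have entries in $F_0$. Then $w^{\mathsf T}\operatorname{diag}(s)\,C\operatorname{diag}(s)^{-1}u=0$. For $j\ne i$, the coefficient of $s_is_j$ in this identity is
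$$w_iC_{ij}u_j/s_j^2+w_jC_{ji}u_i/s_i^2=0.$$
Moving a point that occurs in $g_j$ but not in $g_i$ gives $u$ with $u_i=0\ne u_j$. Hence $C_{ij}=0$.

Finally, $T_k$ is the direct sum of its intersections with the eigenspaces of the $k$-th diagonal block. Two different eigenvalues would therefore separate the matroid. ∎

## 4 Distance Data in Product Space Forms

A *signature* $\sigma$ consists of a Euclidean factor $X_0=\mathbb R^{d_0}$, with $d_0\ge0$, and curved factors $X_1,\dots,X_K$ as above, with $K\ge0$. Its dimension is $d=\sum_{k=0}^K d_k\ge1$. Given weights $a\in(0,\infty)^K$, let $M(\sigma,a)$ be the Riemannian product in which the metric of $X_k$ is multiplied by $a_k$. The $k$-th curved factor then has curvature $\pm1/a_k$.

A configuration of $N$ points is a tuple $x=(x_0,\dots,x_K)$ with $x_k\in X_k^N$. Its squared distances are
$$D_e=q_e+\sum_{k=1}^Ka_k\theta_{k,e}^2=q_e+\sum_{k=1}^Kb_k\lambda_{k,e}^2, \tag{2}$$
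where $b_k=a_k$ for a hyperbolic factor and $b_k=-a_k$ for a spherical one. We call $x$ regular if $x_1,\dots,x_K$ are regular.

**Definition 2.** Two *realizations* $(\sigma,a,x)$ and $(\sigma',a',x')$ are *equivalent* if, after reordering the curved factors, $\sigma=\sigma'$, $a=a'$, and each $x_k'$ is the image of $x_k$ under an isometry of $X_k$. The number of *degrees of freedom* of $\sigma$ is
$$P_\sigma(N)=\sum_{k=0}^Kr_{d_k}(N)+K.$$

A *model* is a signature together with weights that are either fixed or free. Its parameters are $x$ in the first case and $(a,x)$ in the second. Its number of degrees of freedom, denoted $P$, is $P_\sigma(N)-K$ or $P_\sigma(N)$, respectively. Its *distance map* on $G$ is $D_G=(D_e)_{e\in E}$. "Almost every" refers to Lebesgue measure on the parameters.

### 4.1 Rank of the Distance Map

Let $p$ be an analytic submersion from $Z$ into the regular parameters of a model. Let $T_0\subseteq F^E$ be the column space of the Jacobian of $q$, and let $\circ$ denote the entrywise product. By (2), the column space of the Jacobian of $D_G$ is
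$$\mathcal T=T_0+\sum_{k=1}^K\lambda_k\circ T_k\ \ \Big(+\sum_{k=1}^KF\cdot(\lambda_k\circ\lambda_k)\ \text{ if the weights are free}\Big). \tag{3}$$
A *packing* of $G$ is a family of edge-disjoint spanning subgraphs $G_0,\dots,G_K$ such that $G_k$ is $d_k$-rigid.

**Proposition 1.** *The largest rank of $D_G$ is at most $P$. With fixed weights, it equals $P$ if and only if $G$ has a packing. With free weights, it equals $P$ if $G$ has a packing and $|E|\ge P$.*

*Proof.* The upper bound follows from (3). Choose bases of $T_0,\dots,T_K$ over $L$. Form a matrix from the resulting generators in (3), with one block of columns for each factor. If the weights are fixed and the rank is $P$, some $P\times P$ minor is nonzero. Any nonzero term in its Laplace expansion by blocks gives a packing.

Conversely, take the edge sets $E_0,\dots,E_K$ of a packing with $|E_k|=r_{d_k}(N)$. If the weights are free, add a different unused edge to each of $E_1,\dots,E_K$. The minor of block $k$ on the rows $E_k$ is nonzero. Indeed, for $k\ge1$ it equals $\prod_{e\in E_k}\lambda_{k,e}$ times a nonzero element of $L$ (fixed weights), or times a nonzero linear form in the $\lambda_{k,e}$ over $L$ (free weights).

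Expand the minor on the rows $\bigcup_k E_k$ by blocks. In the term for a partition $(J_0,\dots,J_K)$ of these rows, every monomial involves exactly the variables $\lambda_{k,e}$ with $k\ge1$ and $e\in J_k$. By Lemma 3(b), different terms cannot cancel. ∎

### 4.2 Separating the Factors

The key step compares two models that share a full-dimensional family of distance vectors. Nothing is assumed about the signature of the second model. The proof is in Appendix A.

**Theorem 1.** *Let $p$ and $p'$ be analytic submersions from $Z$ into the regular parameters of two models, with $D_G(p)=D'_G(p')$. Suppose that $D_G$ is redundant and that the $d_k$-dimensional rigidity matroid of $G$ is connected for all $k\in[K]$. Then, after reordering the curved factors,*
$$\sigma'=\sigma,\qquad a'=a,\qquad q'_e=q_e,\qquad \theta'_{k,e}=\theta_{k,e}\qquad(k\in[K],\ e\in E)$$
*throughout $Z$.*

### 4.3 Recovery from Partial Distance Data

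Theorem 1 reduces recovery in a product to recovery in its factors. This leads to the following characterization, proved in Appendix B.

**Theorem 2.** *Let $N\ge2+\max_kd_k$, and consider two conditions on $G$:*

- *(G1) $G$ is globally $d_k$-rigid for every $k$ with $d_k\ge1$.*
- *(G2) $G-e$ has a packing for every $e\in E$.*

(a) *Fix any weights $a$. The distances on $G$ determine almost every configuration within $M(\sigma,a)$, up to equivalence, if and only if (G1) and (G2) hold.*

(b) *Suppose (G1) and (G2) hold and $|E|>P_\sigma(N)$. Then for almost every $(a,x)$, every realization $(\sigma',a',x')$ with the same distances on $G$ and with $P_{\sigma'}(N)\le P_\sigma(N)$ is equivalent to $(\sigma,a,x)$.*

The competing realization in (b) need not be generic. Some bound on its size is necessary, since every product embeds isometrically in larger ones.

**Remark.** When all factors are two-dimensional, (G1) can be replaced by 3-connectivity (Jackson and Jordán, 2005). Both conditions can then be tested in polynomial time using matroid union.

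### 4.4 Signature Recovery

We now suppose that all pairs are observed.

**Theorem 3.** *Let $\sigma$ be a signature of dimension $d$.*

(a) *Suppose $\binom N2>P_\sigma(N)$, which holds whenever $N\ge2d+1$. For almost every $(a,x)$, consider all realizations of its pairwise distances, in all product space forms. Up to equivalence, $(\sigma,a,x)$ is the unique one with the fewest degrees of freedom.*

(b) *Suppose $\binom N2<P_\sigma(N)$, which holds for a product of curved surfaces whenever $2\le N\le2d-1$. Then almost every $(a,x)$ shares its pairwise distances with infinitely many inequivalent realizations of signature $\sigma$.*

*Proof.* (a) The inequality forces $N\ge2+\max_kd_k$. The complete graph satisfies (G1), and it satisfies (G2) by Lemma 1(c). So Theorem 2(b) applies.

For $N>\max_kd_k$ we have $r_{d_0}(N)\le(N-1)d_0$. For $k\ge1$ we have $r_{d_k}(N)+1\le(N-1)d_k$, with equality when $d_k=2$. Hence
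$$P_\sigma(N)\le(N-1)d, \tag{4}$$
and the right side is less than $\binom N2$ when $N>2d$.

(b) Let $\Psi(a,x)$ list the weights and all pairwise squared distances within each factor. Near a generic parameter, $\Psi$ has constant rank $P_\sigma(N)$, while the distance map has a smaller constant rank. So $\Psi$ takes infinitely many values on the fiber of the distance map. It takes only finitely many values on an equivalence class. For a product of curved surfaces, $P_\sigma(N)=(N-1)d$ for all $N\ge2$. ∎

The selection rule in (a) needs no knowledge of $d$ or $K$. For a product of curved surfaces, (4) shows that it excludes every other product space form of dimension at most $d$. The table lists the least $N$ covered by (a) for several six-dimensional signatures.

| Signature | $\mathbb R^6$ | $\mathbb H^6$ | $\mathbb S^2\times\mathbb H^4$ | $\mathbb R^2\times\mathbb S^2\times\mathbb H^2$ | $\mathbb S^2\times\mathbb H^2\times\mathbb H^2$ |
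|---|---|---|---|---|---|
| $P_\sigma(N)$ | $6N-21$ | $6N-20$ | $6N-11$ | $6N-7$ | $6N-6$ |
| Least $N$ | 8 | 9 | 12 | 12 | 13 |

For large samples, fewer than $(d+1)N$ distances suffice. Start from a complete graph on $2d+1$ vertices and join each further vertex to $d+1$ earlier ones. Each step preserves (G1), (G2) and the inequality $|E|>P_\sigma(N)$.

Theorem 3 allows a null set of exceptional curvatures. With more points we can treat *every* curvature vector and *every* competitor of no larger dimension. The proof is in Appendix C.

**Theorem 4.** *Fix any product space form $M(\sigma,a)$ of dimension $d$, and put $I=\sum_{k=0}^K\binom{d_k+1}2$. Let $N\ge2d+2+I$. For almost every $x$, every realization of its pairwise distances in a product space form of dimension at most $d$ is equivalent to $(\sigma,a,x)$.*

This bound is linear in $d$ when the factors have bounded dimension. For products of curved surfaces it is $7d/2+2$.

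Recovery also survives small noise. Fix $\Lambda>1$. Given data $\widehat D$ and a tolerance $\varepsilon$, consider the realizations with weights in $[\Lambda^{-1},\Lambda]$ whose vector of squared distances is within $\varepsilon$ of $\widehat D$. Return one with the fewest degrees of freedom.

**Corollary 1.** *Let $\binom N2>P_\sigma(N)$. For almost every $(a,x)$ with weights in $[\Lambda^{-1},\Lambda]$, there are $\varepsilon_0,c>0$ with the following property. If $\|\widehat D-D(a,x)\|\le\varepsilon\le\varepsilon_0$, then the returned realization has signature $\sigma$ and is equivalent to one within $c\varepsilon$ of $(a,x)$.*

*Proof.* The true realization is feasible, so the output satisfies $P_{\sigma'}(N)\le P_\sigma(N)<\binom N2$. This leaves finitely many signatures. After moving the first point to a fixed base point, the outputs lie in a compact set. Any limit as $\varepsilon\to0$ is an exact realization, and is equivalent to $(\sigma,a,x)$ by Theorem 3. By Proposition 1, the distance map is an immersion on a slice transversal to the isometry orbit of a generic $(a,x)$. Its local inverse on that slice is therefore Lipschitz. ∎

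**Remark.** These results concern identifiability. We give no efficient algorithm for the minimization and no explicit bound on $\varepsilon_0$. We also leave open the case $\binom N2=P_\sigma(N)$, and whether $O(d)$ points always suffice in Theorem 4.

**Related work.** Realizability in one space form is classical (Blumenthal, 1953) and underlies spectral curvature estimators (Wilson et al., 2014; MDCS and PNCC, 2026). Uniqueness of the factors of an entire space is the subject of the de Rham theorem and its metric version (Foertsch and Lytchak, 2008), which do not apply to finite samples.

Generic global rigidity in Euclidean space was characterized by Connelly (2005) and Gortler et al. (2010). The closest work on sums of distance functions is that of Cruickshank et al. (2023) and Sugiyama and Tanigawa (2024), who use secant varieties to study polynomial measurements in one known space, including $\ell_p$-distances for even $p$. Local rigidity has been studied in $\ell_\infty$-products of normed spaces (Kitson and Levene, 2017; Dewar and Kitson, 2023) and on Riemannian manifolds (Adrian-Himmelmann, 2026).

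Several of our techniques have precedents. The Laplace expansion in Proposition 1 is a standard route to matroid unions (Whiteley, 1988). The necessity of (G2) adapts the argument of Hendrickson (1992). Identity (5) below resembles an equality of Dehn invariants, and Gaifullin and Ignashchenko (2018) treat angles as logarithms of algebraic functions in their work on flexible polyhedra.

## Appendix A. Proof of Theorem 1

Primes refer to the second model. Since $p$ and $p'$ are submersions, $\mathcal T$ and $\mathcal T'$ are both spanned by the partial derivatives of $D_G(p)=D'_G(p')$. Thus $\mathcal T=\mathcal T'$. By redundancy, this space contains no coordinate vector. By (3), neither does any $T_k$ or $T'_l$, including $T_0$ and $T_0'$. So Lemmas 1(b) and 4 apply to both models, as does the following lemma.

**Lemma 5.** *Let $v\in\mathcal T$ have entries in the polynomial ring $L[\lambda]$, of degree at most one. Then there is $t\in T$ with entries in $L$ such that every coefficient vector of the polynomial $v-\sum_k\lambda_k\circ t_k$ lies in $T_0$.*

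*Proof.* Choose a basis of $\mathcal T$ among the generators used in Proposition 1. Its columns are homogeneous in $\lambda$, of degrees $0$, $1$ and $2$ according to the three terms of (3). Row $e$ involves only the variables $\lambda_{1,e},\dots,\lambda_{K,e}$.

Since $1_e\notin\mathcal T$, some nonzero maximal minor omits row $e$. By Cramer's rule, the coordinates of $v$ in this basis lie in $L(\lambda)$, and their reduced denominators divide that minor. The denominators therefore involve none of $\lambda_{1,e},\dots,\lambda_{K,e}$. This holds for every $e$, so the coordinates are polynomials. Keeping the terms of degree at most one in the expansion of $v$ proves the claim. ∎

**Step 1: an identity between the logarithms.** Let $c:F\to\mathbb Q$ be a $\mathbb Q$-linear map that vanishes on $\mathbb C$. Apply Lemma 2 to a basis, modulo constants, of the rational span of all the $\lambda_i$ and $\lambda_i'$. It yields a $\mathbb C$-derivation $\partial$ of $F$ such that
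$$\partial\mu-e^{-\mu}\partial(e^\mu)=c(\mu)\qquad\text{for every }\mu\in\{\lambda_i\}\cup\{\lambda'_i\}.$$
By (1), $e^{-\lambda_i}\partial(e^{\lambda_i})=\partial g_i/s_i$. A derivation respects polynomial identities, so $\partial x_k$ satisfies the tangent equations of $X_k^N$. Hence $\partial g_k\in U_k$ and $\partial q\in T_0$. It follows that $\partial\lambda_k\in c(\lambda_k)+T_k$, where $c$ acts entrywise.

Now apply $\partial$ to (2). The terms $(\partial b_k)\,\lambda_k\circ\lambda_k$ vanish for fixed weights and lie in $\mathcal T$ for free weights. Thus
$$\partial D_G\equiv2\sum_kb_k\,\lambda_k\circ c(\lambda_k)\pmod{\mathcal T}.$$
The same computation applies to the second model, and subtraction gives
$$\sum_{k=1}^Kb_k\,\lambda_k\circ c(\lambda_k)-\sum_{l=1}^{K'}b'_l\,\lambda'_l\circ c(\lambda'_l)\ \in\ \mathcal T. \tag{5}$$

**Step 2: the logarithms have the same rational span.** Suppose $c$ also vanishes on every $\lambda'_i$. Then (5) gives $\sum_kb_k\lambda_k\circ c(\lambda_k)\in\mathcal T$. Apply Lemma 5 and take the coefficient of $\lambda_{k,e}$:
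$$\big(b_kc(\lambda_{k,e})-t_{k,e}\big)1_e\in T_0.$$
Since $1_e\notin T_0$, we obtain $c(\lambda_k)=t_k/b_k\in T_k$. This vector has rational entries, so it vanishes by Lemma 4(a).

Thus every $\lambda_i$ lies in the rational span of the $\lambda'_j$, modulo constants. The argument is symmetric in the two models, and each family is independent by Lemma 3(b). Hence $K'=K$ and
$$\lambda'=A\lambda+\beta,\qquad A\in\mathrm{GL}_{K|E|}(\mathbb Q),\quad\beta\in\mathbb C^{K|E|}.$$
Differentiating on $Z$ gives $T'=AT$. If $K=0$, only the last paragraph of Step 6 is still needed, so assume $K\ge1$.

**Step 3: $A$ has one nonzero entry in each column.** Let $\Pi_l$ be the coordinate projection onto block $l$. Take $t\in T$ with entries in $L$, and let $t'\in T'_l$ be the $l$-th block of $At$. The vector $\lambda_l'\circ t'$ lies in $\mathcal T$ and has degree at most one in $\lambda$. By Lemma 5, there is $\tilde t\in T$ such that
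$$\big(A_{(l,e),(k,f)}\,t'_e\big)_{e\in E}-\tilde t_{k,f}1_f\in T_0\quad\text{for all }(k,f),\qquad\text{and}\qquad\beta_l\circ t'\in T_0. \tag{6}$$

Let $\omega\in T_0^\perp$ have entries that are nonzero rational functions of $x_0$. Let $\Omega$ be the diagonal matrix with $(k,e)$-entry $\omega_e$. Pairing the first relation in (6) with $\omega$ gives $A^{\mathsf T}\Pi_l\Omega At=\Omega\tilde t$. So the matrix
$$C_l(\omega)=\Omega^{-1}A^{\mathsf T}\Pi_l\Omega A$$
maps $T$ into itself. By Lemma 4(b), it is diagonal and scalar on each block.

These conclusions are identities between rational functions of $x_0$. By Cramer's rule, each stress in the set $W$ of Lemma 1(b) is a value of such a rational stress. So the conclusions hold for all $\omega\in W$. By linearity, $A^{\mathsf T}\Pi_l\Omega A$ is diagonal for every $\omega$ in the span of $W$.

Fix $\omega^0\in W$. By Lemma 1(b), the span of $W$ contains a vector $\omega^1$ for which the ratios $\omega^1_e/\omega^0_e$ are distinct and nonzero. Choose real numbers $\mu_l$ so that $\Delta=(\Omega^0)^{-1}\Omega^1\sum_l\mu_l\Pi_l$ has distinct diagonal entries. Then
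$$A^{-1}\Delta A=(A^{\mathsf T}\Omega^0A)^{-1}\sum_l\mu_lA^{\mathsf T}\Pi_l\Omega^1A$$
is diagonal. The columns of $A$ are therefore eigenvectors of $\Delta$, so each has exactly one nonzero entry.

**Step 4: $A$ preserves factors and edges.** Let column $(k,f)$ have its nonzero entry $A_{k,f}$ in row $(l,\pi_kf)$. The $(k,f)$ diagonal entry of $C_{l'}(\omega)$ is $A_{k,f}^2\,\omega_{\pi_kf}/\omega_f$ for $l'=l$, and zero otherwise. Since these matrices are scalar on blocks, $l$ depends only on $k$. As $A$ is invertible, we may reorder the factors so that $l=k$, and each $\pi_k$ is a permutation of $E$.

For $\omega\in W$, the number $\gamma=A_{k,f}^2\,\omega_{\pi_kf}/\omega_f$ does not depend on $f$. Multiplying over $f$ gives $\gamma^{|E|}=\prod_fA_{k,f}^2$. Hence $\omega_{\pi_kf}/\omega_f$ takes only finitely many values on $W$, and Lemma 1(b) gives $\pi_kf=f$. Consequently $\rho_k=|A_{k,f}|$ does not depend on $f$.

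Next, pair the second relation in (6) with a rational stress $\omega$ as above. For every $u\in U_k$ with entries in $F_0$,
$$\sum_e\omega_e\beta_{k,e}A_{k,e}u_e/s_{k,e}=0.$$
For each $e$ we can choose $u_e\ne0$, so Lemma 3(a) gives $\beta=0$. Thus $\lambda'_{k,e}=\pm\rho_k\lambda_{k,e}$.

These numbers are nonzero, and they are real for hyperbolic factors and imaginary for spherical ones. So matched factors have the same type, and $\theta'_k=\rho_k\theta_k$. Moreover $T'_k=T_k\ne F^E$. Fact 2 and Lemma 1(a) now give $d'_k=d_k$.

**Step 5: $\rho_k=1$.** Let $\mathcal J$ be the set of entire functions on $\mathbb C^E$ that vanish on the edge-length vectors of all regular configurations in $X_k$. The regular set is connected, so vanishing on an open set of configurations suffices for membership. Both $x_k$ and $x'_k$ range over open sets. Hence $f\in\mathcal J$ implies $f(\rho_k^{\pm1}\,\cdot)\in\mathcal J$.

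Suppose $\rho_k\ne1$, and let $f\in\mathcal J$. At each point of $Z$, the function $z\mapsto f(z\theta_k)$ vanishes at all integer powers of $\rho_k$. These accumulate at $0$, so every homogeneous part of $f$ vanishes at $\theta_k$. Lemma 3(b) then gives $f=0$.

On the other hand, $r_{d_k}(E)<|E|$, so the $g_{k,e}$ satisfy a nonzero polynomial relation. Composing it with $\cos$ or $\cosh$ gives a nonzero element of $\mathcal J$. This contradiction shows that $\rho_k=1$, and so $\lambda'=\lambda$.

**Step 6: the weights and the Euclidean factor.** Choose $c$ to equal $1$ on $\lambda_{k,e}$ and $0$ on all other $\lambda_i$. Then (5) reads $(b_k-b'_k)\lambda_{k,e}1_e\in\mathcal T$. Hence $b'_k=b_k$ and $a'_k=a_k$.

Equation (2) now gives $q'=q$ on $E$. Therefore $T'_0=T_0\neq F^E$, and Lemma 1(a) gives $d'_0=d_0$. ∎

## Appendix B. Proof of Theorem 2

All sets and maps below are definable in $\mathbb R_{\mathrm{an},\exp}$. This structure is o-minimal and has analytic cell decomposition (van den Dries and Miller, 1994). We use the usual dimension theory of definable sets. In particular, a definable subset of a parameter space either has interior or is null and nowhere dense.

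For a model with $P$ degrees of freedom, let $\Psi$ again list the weights and all pairwise squared distances within each factor. Its image has dimension $P$, and $D_G$ is a polynomial function of $\Psi$.

**Lemma 6.** *Let $Y$ be a definable, nowhere dense set of parameters that is invariant under isometries of the factors. Then $\dim\Psi(Y)<P$.*

*Proof.* First consider parameters for which each $x_k$ spans a totally geodesic subspace of the largest possible dimension, $\min(d_k,N-1)$. There the fibers of $\Psi$ are isometry orbits, all of codimension $P$. So this part of $Y$ has an image of dimension less than $P$.

For any other parameter, some $x_k$ lies in a subspace of dimension $n<\min(d_k,N-1)$. Such parameters have an image of dimension at most $P-r_{d_k}(N)+r_n(N)<P$. ∎

**Sufficiency in (a), and part (b).** Use fixed weights for (a) and free weights for (b). By Proposition 1, $D_G$ is redundant and has largest rank $P$. By (G1) and Fact 1, the matroids in Theorem 1 are connected.

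Fix a competing model with $P'\le P$ degrees of freedom. In (a) it is the same model, and in (b) there are finitely many choices. Suppose that the parameters with an inequivalent partner in this model, having the same distances on $G$, do not form a null set. Then they contain an open ball $B$. Shrink $B$ so that:

- all its parameters are regular;
- $D_G$ is a submersion from $B$ onto a $P$-dimensional analytic submanifold $\Sigma\subset\mathbb R^E$;
- each $x_k$ is determined in $X_k$, up to isometry, by its edge lengths on $G$.

The last property can be arranged by (G1) and Fact 2.

Let $Y$ be the set of all inequivalent partners of points of $B$. It is definable and invariant under isometries of the factors, and $D'_G(Y)=\Sigma$. Remove from $Y$ its non-interior points, its non-regular points, and the points where $D'_G$ has less than its largest rank. The removed set is invariant and nowhere dense. By Lemma 6, its image has dimension less than $P'\le P$.

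The remaining open set $Y^\circ$ therefore has a $P$-dimensional image in $\Sigma$. Since $D'_G$ has constant rank on $Y^\circ$, it is a submersion from $Y^\circ$ to $\Sigma$.

Choose $p'\in Y^\circ$ and an inequivalent partner $p\in B$. The fiber product $B\times_\Sigma Y^\circ$ is an analytic manifold, and both its projections are submersions. Apply Theorem 1 on a connected chart around $(p,p')$. The two realizations have the same signature, the same weights, and the same edge lengths in each factor. By the choice of $B$, they are equivalent, a contradiction.

**Necessity in (a).** Suppose almost every configuration is determined. If (G1) failed for some $k$, Fact 2 would give a set of positive measure on which $x_k$ can be replaced by a noncongruent configuration with the same edge lengths. This replacement changes the equivalence class. So (G1) holds, and $G$ is 2-connected by Fact 1.

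Let $\Gamma$ be the group generated by the isometries of the factors and the permutations of isometric factors. Let $\mathcal C$ be the space of configurations modulo $\Gamma$. Let $\mathcal C^\circ$ consist of the classes with trivial stabilizer and with no antipodal pair in a spherical factor. This is a $P$-dimensional analytic manifold on which squared distances are analytic.

A configuration outside $\mathcal C^\circ$ fails to span some factor, has congruent configurations in two isometric factors, or has an antipodal pair. In the image of $\Psi$, the first two conditions have codimension at least $N-d_k$ and $r_{d_k}(N)$, respectively. Among spanning configurations, the third has codimension $d_k$. All three numbers are at least $2$.

The largest rank of $D_G$ must be $P$, since otherwise its generic fibers in $\mathcal C^\circ$ would have positive dimension. Suppose $G-e$ has no packing. By Proposition 1, the largest rank of $D_{G-e}$ is then $P-1$. The values it takes outside $\mathcal C^\circ$, or at points of rank at most $P-2$, form a set of dimension at most $P-2$. For almost every $x$, the vector $D_{G-e}(x)$ avoids this set.

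The fiber of $D_{G-e}$ through such an $x$ is a one-dimensional manifold. It is compact because $G-e$ is connected, so its component through $x$ is a circle. For almost every $x$, the map $D_G$ has rank $P$ at $x$, so $D_e$ has nonzero derivative along this circle at $x$. It must therefore take the value $D_e(x)$ at another point of the circle. That point is an inequivalent configuration with the same distances on $G$, a contradiction. ∎

## Appendix C. Proof of Theorem 4

Fix one of the finitely many signatures $\sigma'$ of dimension $d'\le d$. Suppose that the configurations $x$ with an inequivalent partner of signature $\sigma'$ do not form a null set. Definable choice and analytic cell decomposition give a ball $B$ on which such a partner $(a'(x),y(x))$ depends analytically on $x$.

Let $\Gamma'$ be the identity component of the product of the isometry groups of the factors of $\sigma'$. On $B\times\Gamma'$, consider the map
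$$(x,h)\mapsto(a',x')=(a'(x),\,h\cdot y(x)).$$
By Lemma 1(c) and Proposition 1, the distance vectors of $B$ form a set of dimension $Nd-I$. Over each of these vectors, the image of our map contains a $\Gamma'$-orbit, of dimension at least $d'\ge K'$. So the map has largest rank at least $Nd-I+K'$, and its component $x'$ has largest rank at least $Nd-I$.

At a point where the latter rank is attained, select $Nd-I$ local coordinates of $x'$ with independent differentials. Each of the $N$ points contributes at most $d'\le d$ coordinates, so at most $I$ points contribute fewer than $d$. It follows that $d'=d$, and that there is a set $S$ of $2d+2$ points for which $x'_S$ is a submersion on a connected chart $Z\subseteq B\times\Gamma'$.

We claim that $a'$ is constant on $Z$, after shrinking $Z$. For $w\in S$, consider the free-weight model $\sigma'$ on the complete graph with vertex set $S\setminus\{w\}$. By (4), Lemma 1(c) and Proposition 1, its distance map has largest rank $P_{\sigma'}(2d+1)$. The rank at a given configuration does not depend on the weights, which only rescale columns of the Jacobian. Since $x'_S$ is a submersion, we can shrink $Z$ so that $x'_S$ is regular and these largest ranks are attained for every $w\in S$.

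Each of these distance maps factors through the corresponding map $\Psi$, whose rank is no larger. Their differentials therefore have the same kernel. In particular, each $da'_l$ is a linear combination of the $dD_{uv}$ with $u,v\in S\setminus\{w\}$. On $Z$, the function $D_{uv}$ depends only on the points $u$ and $v$ of $x$. So $a'$ does not vary with the point $w$, or with any point outside $S$. Since $w\in S$ was arbitrary, $a'$ is constant.

Now apply Theorem 1 to the complete graph on $S$ and the two fixed-weight models $(\sigma,a)$ and $(\sigma',a')$. It gives $\sigma'=\sigma$ and $a'=a$. Thus an open set of configurations in $M(\sigma,a)$ has inequivalent partners in the same space. This contradicts Theorem 2(a) for the complete graph on $[N]$. ∎
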